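# Maximin Shares with Overlapping Quotas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of indivisible items to $n$ agents with additive valuations when the items are classified by $k$ *attributes*, and each category of each attribute has a lower and an upper quota. For $k=1$, Kinoshita and Igarashi guarantee an $\frac{n}{2n-1}$-approximation of the maximin share (MMS) for goods and a $\frac{2n-1}{n}$-approximation for chores. We show that a second attribute rules out any constant guarantee. For goods, no positive fraction of the MMS can be guaranteed when $n\ge 6$. For chores, the best ratio is $\Theta(n)$. Constant guarantees return if each quota may be missed by a single item, with shares still defined by the exact quotas. For two attributes, we then compute a $\frac{2n-1}{n}$-MMS allocation of chores or a $\frac1{42}$-MMS allocation of goods in polynomial time. For $k$ attributes, if a feasible allocation exists, missing each quota by $O(k/\varepsilon)$ items yields the ratios $\frac12-\varepsilon$ and $2+\varepsilon$.

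## 1 Introduction

The *maximin share (MMS)* [5] is a standard benchmark for dividing indivisible items. It is the value an agent can secure by proposing a feasible partition and receiving its worst bundle. Since not every agent can always get this value, one looks for allocations that give everyone a good approximation of it.

Applications often prescribe the composition of a bundle. Kinoshita and Igarashi [14] model this by splitting the items into categories with lower and upper quotas, motivated by project directors who divide employees among their teams. They obtain constant MMS approximations for any number of categories.

An employee, however, usually belongs to several categories. A team may need a member of every profession and also a member from every office. With two such attributes, feasibility is as simple as with one: a feasible allocation exists exactly when each category has neither too few nor too many items for $n$ agents. *Do the fairness guarantees also survive a second attribute? If not, by how much must the quotas yield?*

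### 1.1 Our Contribution

The guarantees do not survive. For every $n\ge6$, we give a two-attribute instance of goods in which every MMS is $1$, yet every feasible allocation leaves some agent with value $0$. For chores, the best ratio grows linearly in $n$. Both constructions need only lower quotas equal to one.

The quotas need to yield by exactly one item. Say that an allocation has *tolerance* $d$ if each bundle misses each quota by at most $d$ items. With two attributes and tolerance one, we recover the ratio $\frac{2n-1}{n}$ of [14] for chores and obtain a constant ratio for goods. Thus the least tolerance that permits a constant guarantee is zero for one attribute and one for two attributes. We also treat any number of attributes.

| Attributes | Tolerance | Goods | Chores |
|---|---|---|---|
| $1$ | $0$ | $\frac{n}{2n-1}$ [14] | $\frac{2n-1}{n}$ [14] |
| $2$ | $0$ | no positive ratio for $n\ge6$ (Thm. 1) | best ratio is $\Theta(n)$ (Thm. 2) |
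| $2$ | $1$ | $\frac1{42}$ (Thm. 4) | $\frac{2n-1}{n}$ (Thm. 3) |
| $k$ | $O(k/\varepsilon)$ | $\frac12-\varepsilon$ (Thm. 5) | $2+\varepsilon$ (Thm. 5) |

*Table 1: MMS ratios, with shares defined by the exact quotas. The last row assumes that a feasible allocation exists. The ratios in the last two rows are not claimed to be optimal.*

### 1.2 Related Work

**Constraints in Fair Division.** MMS guarantees for one attribute with upper quotas are due to Biswas and Barman [4] and Hummel and Hetland [13]. Lower quotas were added in [14]. Cookson and Shah [7] study envy-based fairness under nested upper quotas. If there are only upper quotas and goods may be discarded, Hummel's result on hereditary set systems [11] gives a $\frac12$-MMS allocation for any number of attributes. Theorem 1 shows that this fails under lower quotas. Conflict graphs admit constant guarantees when $n$ exceeds the maximum degree [12], a condition our instances do not meet.

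**Inapproximability.** For unconstrained additive valuations, Ezra and Garbuz [9] give the bounds $\frac{20}{21}$ for goods and $\frac{31}{30}$ for chores. For hereditary set systems, [11] gives $\frac23$. The Latin square constraint of Kawase, Roy and Sanpui [10] is a special case of two attributes. They observe that proportionality up to one good can fail, and Bérczi et al. [3] note that long alternating cycles prevent the balancing of matchings. Those examples involve a single valuation, for which an exact MMS allocation always exists.

**Near-Feasible Allocations.** Small quota violations are an established remedy in matching markets [6, 17], usually obtained by iterative rounding [2, 15]. Our Lemma 5 applies that method. For two attributes it yields tolerance four for goods and three for chores, so tolerance one needs further ideas. We use envy-free matchings [1] and a connectivity lemma for degree-constrained subgraphs. The latter is close in spirit to Mühlenthaler's algorithm [16], which decides whether two given subgraphs of this kind can be transformed into each other.

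## 2 Preliminaries

An instance consists of a set $N$ of $n$ agents, a set $M$ of items, additive valuations $v_i$ with rational item values, and $k$ partitions of $M$ called *attributes*. Their parts are the *categories*; parts of different attributes count as different categories. Each category $C$ has integer quotas $0\le q_C^-\le q_C^+$ with
$$nq_C^-\le |C|\le nq_C^+. \tag{1}$$
The instance is *of goods* if all values are non-negative, and *of chores* if all are non-positive. For $x\in\mathbb R^M$, write $x(C)=\sum_{g\in C}x_g$ and $v_i(x)=\sum_g v_i(g)x_g$.

**Definition 1.** A bundle $B\subseteq M$ is *$d$-feasible* if $q_C^--d\le|B\cap C|\le q_C^++d$ for every category $C$. An *allocation* is a partition $(A_i)_{i\in N}$ of $M$. It is $d$-feasible if all its bundles are, and *feasible* if it is $0$-feasible. Agent $i$'s *maximin share* is
$$\mu_i=\max\Big\{\min_{j\in N}v_i(P_j)\ \Big|\ (P_j)_{j\in N}\text{ is a feasible allocation}\Big\},$$
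and a maximizer is her *MMS partition*. An allocation is *$\alpha$-MMS* if $v_i(A_i)\ge\alpha\mu_i$ for all $i$.

We always have $\mu_i\le v_i(M)/n$. For chores, we also have $\mu_i\le v_i(g)$ for every item $g$.

For $k=2$, we view each item as an edge joining its two categories in a bipartite multigraph. The following classical lemma then shows that (1) guarantees a feasible allocation. We recall its proof because we later modify it.

**Lemma 1** (de Werra [8]). *Let $k=2$, $R\subseteq M$ and $s\ge1$. In polynomial time, $R$ can be partitioned into $s$ bundles, each containing $\lfloor |R\cap C|/s\rfloor$ or $\lceil |R\cap C|/s\rceil$ items of every category $C$.*

*Proof.* Cut each set $R\cap C$ into pieces of size $s$ and one remainder of size less than $s$. With the pieces as vertices, the items form a bipartite multigraph of maximum degree at most $s$. By König's theorem it has a proper edge colouring with $s$ colours. Each colour occurs once in every full piece and at most once in every remainder. ∎

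We call such a partition *equitable*.

## 3 Main Results

We begin with exact quotas. In the two constructions below, every category has $n$ items and quotas $(1,1)$. The lower quotas alone therefore determine feasibility, even if items may be discarded. The proofs are in Section 4.

**Theorem 1.** *For every $n\ge6$, there is a two-attribute instance of goods with values in $\{0,1\}$ such that $\mu_i=1$ for all $i$, and every feasible allocation gives some agent value $0$.*

**Theorem 2.** *For every $n\ge3$, there is a two-attribute instance of chores with values in $\{0,-1\}$ that has no feasible $\alpha$-MMS allocation for any $\alpha<\frac{n-2}{16}$. Conversely, every two-attribute instance of chores with $n\ge2$ has a feasible $\frac n2$-MMS allocation.*

One item of tolerance restores constant ratios. Section 5 treats chores, and Section 7 treats goods.

**Theorem 3.** *For a two-attribute instance with values of arbitrary signs, one can compute in polynomial time a $1$-feasible allocation with*
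$$v_i(A_i)\ge\frac{v_i(M)}n-\Big(1-\frac1n\Big)\max_{g\in M}|v_i(g)|\qquad\forall i\in N.$$
*For chores, this allocation is $\frac{2n-1}{n}$-MMS.*

The displayed bound does not involve the quotas. If $q_C^-+1\le|C|/n\le q_C^+-1$ for all $C$, we may therefore tighten every quota by one and obtain an *exactly* feasible $\frac{2n-1}{n}$-MMS allocation of chores.

**Theorem 4.** *For a two-attribute instance of goods, a $1$-feasible $\frac1{42}$-MMS allocation can be computed in polynomial time.*

The general case is proved in Section 6, whose lemmas are also needed for Theorem 4.

**Theorem 5.** *Consider a $k$-attribute instance that has a feasible allocation. Let $d\ge2k$ be an integer and $\lambda=\frac{d+1}{d+1-2k}$. One can compute in polynomial time a $d$-feasible $\frac1{1+\lambda}$-MMS allocation of goods, or a $(d-1)$-feasible $(1+\lambda)$-MMS allocation of chores.*

For example, $d=4k-1$ gives the ratios $\frac13$ and $3$. Any $d\ge2k(1+1/\varepsilon)$ gives $\frac12-\varepsilon$ and $2+\varepsilon$.

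## 4 Inapproximability under Exact Quotas

Let $D$ be a loopless digraph in which every vertex has in-degree and out-degree two. Add $n-2$ loops at every vertex. We form an instance whose items are the arcs and loops, whose two attributes are the *tail* and the *head*, and whose quotas are all $(1,1)$. Loops have value zero to everyone. All cycles below are directed and simple.

**Lemma 2.** *In every feasible allocation, the arcs of $D$ in each bundle form vertex-disjoint cycles. Conversely, every partition of the arcs of $D$ into $n$ families of vertex-disjoint cycles extends to a feasible allocation.*

*Proof.* A bundle is feasible exactly when it has one outgoing and one incoming item at each vertex. This gives the first claim. For the second, each vertex is visited by exactly two families, and its loops go to the other $n-2$. ∎

### 4.1 Proof of Theorem 1

Let $\ell=n-1\ge5$. The vertex set of $D$ is $\mathbb Z_{2\ell}$. Each vertex $x$ has a *short* arc $x\to x+1$ and a *long* arc $x\to x-2$. Call a long arc even or odd according to its tail. The even long arcs form a cycle of length $\ell$, the *even ring*, and the odd ones form the *odd ring*.

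There are two types of agents, with at least three agents of each type.

- An *even agent* has value $1$ for each even long arc and for the long arc leaving vertex $1$.
- An *odd agent* has value $1$ for each odd long arc and for the long arc leaving vertex $0$.

All other values are zero, so each agent values $M$ at $n$.

The $\ell$ triangles $x\to x-2\to x-1\to x$ with $x$ even, together with the odd ring, partition the arcs into $n$ cycles. Each is worth $1$ to an even agent. By Lemma 2 her MMS is $1$. The same holds for odd agents by symmetry.

Suppose that a feasible allocation gives everyone positive value. Then every bundle contains a cycle of $D$, so the $4\ell$ arcs are partitioned into at least $\ell+1$ cycles.

Give short arcs weight $1$ and long arcs weight $-2$. The weight of any cycle is a multiple of $2\ell\ge10$. Hence every cycle has at least three arcs, and a cycle with three arcs has weight zero and exactly one long arc.

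The total weight is $-2\ell$, so some cycle of the partition has weight at most $-2\ell$. This cycle has at least $\ell$ arcs, with equality only if it is a ring. The other cycles, at least $\ell$ in number, have at least $3\ell$ arcs in total. There are only $4\ell$ arcs, so all these bounds are tight. The partition thus consists of one ring and $\ell$ triangles, and each agent has exactly one of these cycles.

Suppose the ring is the odd one. An odd agent then has positive value only for this ring and for the triangle containing the long arc leaving $0$. This is a contradiction, since there are at least three odd agents. The even ring is symmetric. ∎

### 4.2 Proof of Theorem 2

**Lower bound.** Choose $r$ with $L=2^r\ge n$, and give the agents distinct labels $\sigma_i\in\mathbb F_2^r$. We use $H=L(n-2)$ gadgets, indexed by $\mathbb Z_H$, and attach each vector $u\in\mathbb F_2^r$ to $n-2$ of them. In a gadget with vector $u$, agent $i$ has *type* $\langle\sigma_i,u\rangle\in\{0,1\}$. Any two agents have different types in exactly $H/2$ gadgets.

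Gadget $h$ has vertices $s_h,a,b,c,e$ and the following arcs:

- entry arcs $s_h\to a$ and $s_h\to c$;
- exit arcs $b\to s_{h+1}$ and $e\to s_{h+1}$;
- inner arcs $a\to b$, $c\to e$, $a\to e$, $c\to b$, $b\to a$ and $e\to c$.

All in-degrees and out-degrees are two. Entry and exit arcs cost nothing. For type $0$, the arcs $a\to b$ and $c\to e$ are also free. For type $1$, the arcs $a\to e$ and $c\to b$ are free. An agent's other four inner arcs each cost her $1$, that is, have value $-1$.

Fix an agent. Her free arcs split into two cycles that run through all the gadgets. In each gadget, her costly arcs form either one $4$-cycle or two disjoint $2$-cycles. Let the two free cycles be two bundles, and let each of the other $n-2$ bundles take the costly arcs of $L$ gadgets. Lemma 2 gives $-4L\le\mu_i<0$.

Now take any feasible allocation. The two arcs of $D$ leaving $s_0$ belong to different agents $i$ and $j$. Their cycles through $s_0$ must traverse every gadget. In each gadget they use different entry arcs and different exit arcs.

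However, each free route of type $0$ shares an entry or an exit arc with each free route of type $1$. So $i$ or $j$ pays at least $1$ in every gadget where their types differ. One of them pays at least $H/4=\frac{n-2}{16}\cdot4L$ in total, which proves the lower bound.

**Upper bound.** Take an MMS partition of agent $1$. Let the other agents pick their best remaining bundle in turn, and give the last bundle to agent $1$. Each picker $i$ chooses among at least two bundles, so she gets at least $v_i(M)/2\ge\frac n2\mu_i$. Agent $1$ gets at least $\mu_1\ge\frac n2\mu_1$. ∎

## 5 A $\left(\frac{2n-1}{n}\right)$-MMS Allocation Algorithm for Two-Attribute Chores

### 5.1 An Existing Approach for One Attribute

The multi-category algorithms of [13, 14] first reorder each category so that all agents rank its items alike. They then improve a bag in small steps until some agent accepts it. Neither part carries over. Reordering a category changes the second attribute of its items, and two feasible bundles may differ by a long cycle that must be exchanged all at once.

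A tolerance lets us break such cycles. The difficulty is that violations could accumulate in the remaining items. We keep the *total* shortage of the remaining items in each category at one item or less, and show that this still leaves room to change a bag one item at a time.

### 5.2 Overview of Our Algorithm

We describe a slightly more general routine, which Section 7 also uses. Its input is a set $T$ of $t\le n$ agents and a set $R_0\subseteq M$. With $\delta=\max\{1,n-t\}$, we require
$$nq_C^--\delta\le|R_0\cap C|\le nq_C^+\qquad\forall C. \tag{2}$$
For $i\in T$, put $w_i=\max_{g\in R_0}|v_i(g)|$ (zero if $R_0$ is empty) and
$$\tau_i=\frac{v_i(R_0)}n-\Big(1-\frac1n\Big)w_i.$$
Agent $i$ *accepts* a bundle $B$ if $v_i(B)\ge\tau_i$.

The routine keeps a set $R$ of remaining items and a number $s$ of bundles still to be formed. It maintains two invariants:

- **(C1)** $sq_C^--\delta\le|R\cap C|\le sq_C^+$ for every category $C$.
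- **(C2)** $v_i(R)\ge s\tau_i+(s-1)w_i$ for every unserved agent $i\in T$.

Call $B\subseteq R$ *admissible* if it is $1$-feasible and $R\setminus B$ satisfies (C1) with $s-1$ in place of $s$.

**Algorithm 1.** Set $R=R_0$ and $s=n$. While some agent of $T$ is unserved:

1. Partition $R$ equitably into $s$ bundles.
2. If every bundle is accepted by some unserved agent, assign bundles by a non-empty *envy-free matching*. This matches some unserved agents to bundles they accept, so that no unmatched unserved agent accepts a matched bundle.
3. Otherwise, walk from a bundle that no unserved agent accepts to one that some unserved agent accepts. The walk passes through admissible sets and changes one item at a time. Assign the first accepted set to an unserved agent who accepts it.
4. Remove the assigned bundles from $R$, and decrease $s$ by their number.

### 5.3 Proof of Theorem 3

The following lemma provides the walk in Step 3.

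**Lemma 3.** *Let $k=2$, $R\subseteq M$ and $\theta\in[0,1]$. Suppose integers $L_C,U_C$ satisfy*
$$L_C\le\theta|R\cap C|<U_C\qquad\forall C.$$
*Let $\mathcal B$ be the family of sets $B\subseteq R$ with $L_C\le|B\cap C|\le U_C$ for all $C$. Any two members of $\mathcal B$ are joined by a sequence in $\mathcal B$ in which each step adds or removes one item. The sequence can be found in polynomial time.*

*Proof.* Call the categories of the two attributes *left* and *right* vertices. Represent $B$ by orienting its edges from left to right, and the other edges of $R$ from right to left. Then $B\in\mathcal B$ means that each out-degree lies in an interval $[a_C,b_C]$ with $a_C<b_C$. This interval is $[L_C,U_C]$ on the left and $[|R\cap C|-U_C,\,|R\cap C|-L_C]$ on the right.

Call a vertex *empty* if its out-degree is $a_C$, and *full* if it is $b_C$. No vertex is both. An arc from a non-empty vertex to a non-full vertex can be reversed without leaving $\mathcal B$. Afterwards, its former tail is non-full and its former head is non-empty.

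Orienting a $\theta$ fraction of each edge from left to right gives fractional out-degrees $o_C\in[a_C,b_C]$. By assumption, $o_C<b_C$ on the left and $o_C>a_C$ on the right.

*Paths.* We claim that a simple directed path from a non-empty vertex to a non-full vertex can be reversed arc by arc within $\mathcal B$. Let $u$ be its last non-empty vertex before the end. The successor of $u$ is either empty or the end of the path, so it is non-full. Reverse this arc. Each remaining subpath that has an arc again leads from a non-empty vertex to a non-full vertex. The two subpaths are vertex-disjoint, and the claim follows by induction.

*Cycles.* We claim that a simple directed cycle can be reversed within $\mathcal B$, with all other arcs ending in their original direction. If it has an arc from a non-empty to a non-full vertex, reverse that arc and apply the first claim to the rest. Otherwise every non-empty vertex on it is followed by a full one. Its vertices are then all full or all empty.

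**Case 1: all are full.** Let $S$ be the set of vertices reachable from the cycle. No arc leaves $S$, so its total out-degree is the number of edges inside $S$. This is at most $\sum_{C\in S}o_C$, which is less than $\sum_{C\in S}b_C$ because $S$ contains a left vertex. Hence $S$ contains a non-full vertex.

Take a shortest path from the cycle to such a vertex. It meets the cycle only in its first vertex $u$. Reverse this path. The arc of the cycle entering $u$ now leads from a non-empty to a non-full vertex, so we can reverse the cycle. Finally, reverse the path back, using the first claim again.

**Case 2: all are empty.** Let $S$ be the set of vertices that can reach the cycle. No arc enters $S$, so its total out-degree is the number of edges meeting $S$. This is at least $\sum_{C\in S}o_C$, which exceeds $\sum_{C\in S}a_C$ because $S$ contains a right vertex. Hence $S$ contains a non-empty vertex. As before, reverse a shortest path from it to the cycle, then the cycle, and then the path again.

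*Reaching the target.* Consider the arcs on which the current orientation differs from the target. If they contain a directed cycle, reverse it. Otherwise take a maximal directed path among them. Its first vertex has larger out-degree than in the target, so it is non-empty. Likewise its last vertex is non-full, and we reverse the path. Each such stage takes $O(|R|)$ steps and reduces the number of differing arcs. ∎

**Lemma 4.** *Under (2), Algorithm 1 runs in polynomial time and gives every agent of $T$ a $1$-feasible bundle that she accepts. The leftover items satisfy (C1) with $s=n-t$.*

*Proof.* Both invariants hold initially. Consider an iteration in which they hold. Here $s$ equals $n-t$ plus the number of unserved agents, so $s\ge\delta$. Write $r_C=|R\cap C|$. By (C1), we have $q_C^--1\le r_C/s\le q_C^+$, so the bundles of Step 1 are $1$-feasible. By (C2), every unserved agent accepts at least one of them.

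**Case 1: Step 2 applies.** Take an inclusion-minimal non-empty family $F$ of these bundles such that at most $|F|$ unserved agents accept some bundle of $F$. The family of all $s$ bundles has this property, so $F$ exists. Every bundle is accepted by someone. By minimality and Hall's theorem, $F$ can therefore be matched perfectly to the agents who accept one of its bundles. Thus a non-empty envy-free matching exists, and one can be found in polynomial time [1].

Every bundle has at most $q_C^+$ items of $C$, which preserves the upper bound in (C1). If $r_C\ge sq_C^-$, every remaining bundle has at least $q_C^-$ items of $C$. Otherwise every removed bundle has at most $q_C^-$. In both cases the lower bound is preserved.

**Case 2: Step 3 applies.** Then $s\ge2$. A set $B\subseteq R$ is admissible exactly when $L_C\le|B\cap C|\le U_C$ for all $C$, where
$$L_C=\max\{q_C^--1,\ r_C-(s-1)q_C^+\},\qquad U_C=\min\{q_C^++1,\ r_C-(s-1)q_C^-+\delta\}.$$
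Condition (C1) implies
$$(s-1)q_C^--\delta<\frac{s-1}{s}\,r_C\le(s-1)q_C^+.$$
Together with $q_C^--1\le r_C/s\le q_C^+$, this gives $L_C\le r_C/s<U_C$. So the bundles of Step 1 are admissible, and Lemma 3 with $\theta=1/s$ provides the walk. The assigned set is admissible, so it is $1$-feasible and (C1) is preserved. It differs by one item from a set that no unserved agent accepts.

In both cases, each removed bundle is worth at most $\tau_i+w_i$ to every agent $i$ who stays unserved. This preserves (C2). Each iteration serves at least one agent, which completes the proof. ∎

Theorem 3 follows by taking $T=N$ and $R_0=M$. Condition (2) holds by (1), and (C1) with $s=0$ shows that no item is left. For chores, $v_i(M)/n\ge\mu_i$ and $-w_i\ge\mu_i$, so $\tau_i\ge(2-\frac1n)\mu_i$. ∎

## 6 Multiple Attributes

We first state the rounding lemma.

**Lemma 5.** *Let $d\ge2k$ and $\lambda=\frac{d+1}{d+1-2k}$. Consider receivers $j$ whose values are all non-negative or all non-positive, and rational vectors $x_j\in[0,1]^M$ with $\sum_jx_j=\mathbf 1$. Let $w_j$ bound $|v_j(g)|$ on the support of $x_j$. In polynomial time, the vectors can be rounded to a partition $(X_j)$ of $M$, leaving integral coordinates unchanged, so that*
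$$\big||X_j\cap C|-x_j(C)\big|<d\quad\text{and}\quad v_j(X_j)\ge v_j(x_j)-\lambda w_j\qquad\forall j,\ \forall C.$$

*Proof.* We repeatedly modify the set $F$ of fractional coordinates. Let $I$ be the set of items that have a fractional coordinate, so $|F|\ge2|I|$.

The *exposure* of receiver $j$ is the sum over her fractional coordinates of $x_{jg}$ in the case of goods, and of $1-x_{jg}$ in the case of chores. The total exposure is $|I|$ or $|F|-|I|$, respectively, and hence at most $|F|-|I|$. Once a receiver's exposure is at most $\lambda$, we *release* her permanently.

While $F\ne\emptyset$, we hold the following quantities fixed:

- $\sum_jx_{jg}$ for each $g\in I$;
- $v_j(x_j)$ for each unreleased $j$;
- $x_j(C)$ whenever it involves at least $d+1$ fractional coordinates.

Since $1/\lambda=1-\frac{2k}{d+1}$, the number of these equations is strictly less than
$$|I|+\frac{|F|-|I|}{\lambda}+\frac{k|F|}{d+1}\le\frac{|F|}2\Big(1+\frac1\lambda\Big)+\frac{k|F|}{d+1}=|F|.$$
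We can therefore move the fractional coordinates along a non-zero direction that preserves all equations, until one more coordinate becomes integral.

After her release, receiver $j$ loses at most $\lambda w_j$. Once $x_j(C)$ is no longer held fixed, it has at most $d$ fractional coordinates and changes by less than $d$. ∎

For goods, valuable items must be set aside before rounding. The valid reductions of [14] do this in ordered instances by assigning a whole bundle. We reserve only the single item, and postpone the rest of the bundle.

Suppose $m$ agents are *passive*, each holding one reserved item $g_j$. Let $Z$ be the set of reserved items. The other $t=n-m$ agents are *active*. For an active agent $i$, let $\hat\mu_i$ be the maximum of $v_i(y)/t$ over all $y\in[0,1]^M$ that vanish on $Z$ and satisfy
$$tq_C^-\le y(C)\le tq_C^+,\qquad mq_C^-\le|C|-y(C)\le mq_C^+\qquad\forall C. \tag{3}$$
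Let $y_i$ be an optimal solution of this linear program.

**Lemma 6.** *Consider an instance of goods that has a feasible allocation, and a rational $\alpha>0$. In polynomial time, one can choose the passive agents and their items so that:*

1. *$v_j(g_j)\ge\alpha\mu_j$ for every passive $j$;*
2. *$\hat\mu_i\ge\mu_i$ and $v_i(g)<\alpha\hat\mu_i$ for every active $i$ and every $g\notin Z$.*

*Proof.* At least $t$ bundles of an agent's MMS partition avoid $Z$. The indicator vector of the union of $t$ such bundles satisfies (3). Hence $\hat\mu_i\ge\mu_i$ for every choice of $Z$.

Start with all agents active. While some active $i$ and some $g\notin Z$ satisfy $v_i(g)\ge\alpha\hat\mu_i$, reserve $g$ for $i$, make her passive, and recompute the programs. This stops after at most $n$ rounds. ∎

For the outcome of Lemma 6, put $p_C=|Z\cap C|$ and $\bar y=\frac1t\sum_{i\text{ active}}y_i$, with $\bar y=0$ if $t=0$. Let $z=\mathbf 1-\mathbf 1_Z-\bar y\ge0$. By (3), or by (1) if $t=0$,
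$$tq_C^-\le\bar y(C)\le tq_C^+,\qquad mq_C^--p_C\le z(C)\le mq_C^+-p_C. \tag{4}$$

*Proof of Theorem 5.* For chores, apply Lemma 5 to $x_i=\mathbf 1/n$. By (1), each quota is missed by less than $d$. Each agent gets at least $v_i(M)/n-\lambda\max_g|v_i(g)|\ge(1+\lambda)\mu_i$.

For goods, apply Lemma 6 with $\alpha=\frac1{1+\lambda}$. Give $x_i=y_i/t$ to each active agent and $x_j=\mathbf 1_{\{g_j\}}+z/m$ to each passive agent. These vectors sum to $\mathbf 1$. By (3) and (4), they miss each quota by at most one, so Lemma 5 yields a $d$-feasible allocation. Passive agents keep their reserved items. An active agent gets at least $\hat\mu_i-\lambda\alpha\hat\mu_i=\alpha\hat\mu_i\ge\alpha\mu_i$. ∎

## 7 A $\frac1{42}$-MMS Allocation Algorithm for Two-Attribute Goods

### 7.1 Overview of Our Algorithm

We apply Lemma 6 with $\alpha=\frac1{42}$. If many agents stay active, a proportional share of the unreserved items suffices for them, and we run Algorithm 1.

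If few stay active, we set aside seven bundles' worth of items for each of them. Dividing such a set into seven parts reduces the rounding error to one item, and the agent keeps the best part. A matching then distributes the remaining items among the passive agents, so that no reserved item creates a violation of size two.

### 7.2 Proof of Theorem 4

We use the notation of Section 6. It suffices to give each active agent $i$ value at least $\alpha\hat\mu_i$, and each passive agent $j$ a bundle containing $g_j$, in a $1$-feasible allocation.

**Lemma 7.** *If $t=0$ or $t\ge n/21$, such an allocation can be computed in polynomial time.*

*Proof.* Run Algorithm 1 on the active agents and $R_0=M\setminus Z$. This set satisfies (2) with $\delta=\max\{1,m\}$. Since $v_i(R_0)\ge v_i(y_i)=t\hat\mu_i$, Lemma 4 gives each active agent at least $(t/n-\alpha)\hat\mu_i\ge\alpha\hat\mu_i$.

If $m=0$, nothing is left. Otherwise partition the leftover items equitably into $m$ bundles. By (C1), each has between $q_C^--1$ and $q_C^+$ items of $C$. Each therefore stays $1$-feasible when a reserved item is added. ∎

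From now on, assume $t\ge1$ and $m\ge20t$.

**Lemma 8.** *In polynomial time, one can give the active agents disjoint $1$-feasible bundles $A_i\subseteq M\setminus Z$ with $v_i(A_i)\ge\alpha\hat\mu_i$, so that the set $R$ of unreserved leftover items satisfies*
$$mq_C^--p_C-2t\le|R\cap C|\le mq_C^+-\tfrac{19}{20}p_C+\tfrac{10}{7}t\qquad\forall C. \tag{5}$$

*Proof.* Call $C$ *special* if $p_C>m/2$ and $q_C^-\ge2$. Each attribute has at most one special category, and (4) gives $z(C)\ge m$ for it. Define
$$b=\sum_{C\text{ special}}\frac{2}{z(C)}\,z|_C,$$
where $z|_C$ agrees with $z$ on $C$ and vanishes elsewhere. Then $b\le4z/m$ and $b(M)\le4$, and $b(C)\ge2$ for each special $C$.

For every active agent $i$, let
$$f_i=\frac{y_i}{t}+\frac{6z}{m},\qquad x_i=f_i+b.$$
We have $\sum_ix_i\le\bar y+10tz/m\le\mathbf 1$. Give the rest of $\mathbf 1$ to a dummy receiver with zero values, and apply Lemma 5 with $d=4$ and $\lambda=5$. We obtain disjoint sets $X_i\subseteq M\setminus Z$ with $v_i(X_i)\ge(1-5\alpha)\hat\mu_i$ and
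$$f_i(C)+b(C)-4<|X_i\cap C|<f_i(C)+8. \tag{6}$$

By (3) and (4), $7q_C^--6p_C/m\le f_i(C)\le7q_C^+$. Hence $|X_i\cap C|\le7(q_C^++1)$ by integrality. We also have $|X_i\cap C|\ge7(q_C^--1)$:

- This is trivial if $q_C^-\le1$.
- If $p_C\le m/2$, the left side of (6) is at least $7q_C^--7$.
- If $C$ is special, the left side of (6) is at least $7q_C^--8$, and the inequality is strict.

Partition $X_i$ equitably into seven bundles, and let $A_i$ be the best one for $i$. It is $1$-feasible and worth at least $\frac{1-5\alpha}{7}\hat\mu_i\ge\alpha\hat\mu_i$.

It remains to prove (5). The number $|A_i\cap C|$ is within $\frac67$ of $|X_i\cap C|/7$. So (6) gives
$$\frac{f_i(C)}7-\frac{10}7\le|A_i\cap C|\le\frac{f_i(C)}7+2. \tag{7}$$
With $\gamma=6t/7\le m/20$, we have
$$|C\setminus Z|-\sum_i\frac{f_i(C)}7=(m-\gamma)\frac{z(C)}m+\gamma\,\frac{\bar y(C)}t.$$
By (4), this lies between $mq_C^--p_C$ and $mq_C^+-\frac{19}{20}p_C$. Summing (7) over the $t$ active agents yields (5). ∎

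**Lemma 9.** *A set $R$ satisfying (5) can be partitioned in polynomial time into bundles $B_j$, one per passive agent, so that every $B_j\cup\{g_j\}$ is $1$-feasible.*

*Proof.* Recall that $2t\le m/10$. By (5), there are two kinds of problematic categories.

- $C$ is *overfull* if $|R\cap C|>mq_C^+$. Then both the surplus $|R\cap C|-mq_C^+$ and $p_C$ are at most $m/10$.
- $C$ is *underfull* if $|R\cap C|<m(q_C^--1)$. Then the shortage $m(q_C^--1)-|R\cap C|$ is at most $m/10$, and $p_C>9m/10$. So each attribute has at most one underfull category.

Within each attribute, sort the overfull categories by non-increasing $p_C$. Divide the list into consecutive groups of ten, of which the last may be smaller.

Partition $R$ into $m$ bundles as in the proof of Lemma 1, but first merge the remainders within each group into one piece. A merged piece has at most $m$ items, so König's theorem still applies. The resulting partition is equitable. In addition, each bundle exceeds the upper quota in at most one category of each group.

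Say that passive agent $j$ *rejects* a bundle $B$ if $B\cup\{g_j\}$ is not $1$-feasible. This can happen only in two ways:

- (a) $g_j$ lies in an overfull category $C$ with $|B\cap C|=q_C^++1$;
- (b) $g_j$ lies outside an underfull category $C$ with $|B\cap C|=q_C^--2$.

An agent's reserved item lies in two categories, and there are at most two underfull categories. Each of these accounts for at most $m/10$ rejected bundles. So every agent rejects at most $4m/10$ bundles.

Now fix a bundle and an attribute. Fewer than $m/10$ agents reject the bundle through (b). The number who reject it through (a) is at most the sum, over the groups, of the largest $p_C$ in the group. The first term of this sum is at most $m/10$. Each later term is at most the average of $p_C$ over the preceding group. Since the $p_C$ of one attribute sum to $m$, the later terms total at most $m/10$. Adding up both attributes, every bundle is rejected by at most $6m/10$ agents.

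Hall's condition follows. A non-empty set of at most $6m/10$ agents has at least $6m/10$ bundles available. For any larger set, every bundle is available to one of its members. A perfect matching gives the required assignment. ∎

Lemmas 6 to 9 together establish Theorem 4. ∎

## 8 Discussion

For two attributes, our results determine both the behaviour of exact quotas and the least tolerance that permits a constant guarantee. The optimal constants remain open. In particular, we do not know whether tolerance one permits the ratio $\frac{n}{2n-1}$ for goods, as it permits $\frac{2n-1}{n}$ for chores.

Under exact quotas, cut-and-choose gives an MMS allocation for two agents, and Theorem 1 applies from six agents on. The cases $n\in\{3,4,5\}$ are unresolved for goods.

For $k\ge3$, the least tolerance that permits a ratio independent of $n$ lies between $1$ and $2k$. It would be interesting to determine how it grows with $k$, and whether near-feasible allocations can also satisfy envy-based fairness notions.
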